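# Susceptibility and the Equivalence of the EM and em Algorithms for Interacting Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stochastic network is observed only through a few counts, its missing statistics can be filled in by conditional expectation, as in the EM algorithm, or by e-projection, as in the em algorithm. The two methods are known to agree asymptotically for sums of i.i.d. observations. We determine when they agree for units that interact. Consider networks of bounded degree with bounded connection weights, and add up the differences between the two fillings over all units and connections. We prove that this total is bounded, uniformly in the size of the network, the biases and the observed counts, if and only if the susceptibility is bounded. The susceptibility is the total response of the network to a change in one unit. The criterion is met by 1) all hidden Markov chains with transition probabilities bounded below, 2) Boltzmann machines exactly up to the tree threshold, and 3) ferromagnetic random fields on a lattice exactly above the critical temperature.

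**key words:** EM algorithm, e-projection, Fisher information, Boltzmann machine, hidden Markov model, Markov random field, equivalence of ensembles, spectral independence

## 1 Introduction

A stochastic network is often seen only through totals, such as the number of neurons firing in each region, the number of occurrences of each letter in a sequence, or the histogram of an image. Learning from such data requires filling in the unobserved statistics of the individual units and connections.

The EM algorithm (Dempster, Laird and Rubin, 1977) fills them in by conditioning on the totals. The em algorithm (Csiszár and Tusnády, 1984; Amari, 1995) projects the current model onto the distributions whose expected totals equal the observed ones. For counts, this projection merely shifts the biases. It replaces a network under a global constraint by an ordinary network with the same connections. In statistical mechanics the two are called the canonical and grand canonical ensembles.

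Amari (1995) showed that the algorithms can differ, and proved their asymptotic equivalence for averages of i.i.d. observations. He left the non-i.i.d. case without proof and named hidden Markov random fields as a subject for later study. Hayashi (2017) developed an em algorithm for hidden Markov processes, and Hino, Akaho and Murata (2022) survey later work.

Conditioning has also been compared with exponential tilting in probability and statistics. For independent terms, see Hájek (1964), Diaconis and Freedman (1988) and Rabenoro (2017). Goodman (2022) gives sharp bounds for likelihood gradients of i.i.d. sums, uniformly on compact parameter sets. For dependent terms, see Csiszár, Cover and Choi (1987) and Dobrushin and Tirozzi (1977).

Two lines of work are closest to ours. Cancrini and Martinelli (2000) compare the ensembles of a lattice gas on $\mathbb Z^k$, with an error of the order of the inverse volume, under strong spatial mixing. On general graphs of bounded degree, Jain, Michelen, Pham and Vuong (2023), Kuchukova, Pappik, Perkins and Yap (2024), and Kuchukova, Perkins and Povill (2026) treat particular models under counting constraints by means of complex zero-free regions of the partition function. These works rely on sufficient conditions.

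We give a condition that is both necessary and sufficient. It involves only second moments: changing the state of one unit must have a bounded total effect on the expectation parameters. This is a form of the spectral independence of Anari, Liu and Oveis Gharan (2020). We assume no lattice geometry, no zero-free region and no bound on the biases. The observed counts may be extremely improbable or lie on the boundary of their range. The criterion gives the following answers for classical models.

1. **Hidden Markov chains.** The total difference between the E-step and the e-step is bounded for every positive lower bound on the transition probabilities. The chain need not be homogeneous.

2. **Boltzmann machines.** Over all machines with states $\pm1$, degree at most $\Delta$ and weights of modulus at most $\beta$, the difference is bounded if and only if $(\Delta-1)\tanh\beta<1$.

3. **Ferromagnetic random fields.** On boxes of $\mathbb Z^k$ with arbitrary external fields, the difference is bounded if and only if the coupling is below its critical value.

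The main step derives third-order information from the second-order hypothesis. We clamp units at random and transport statistics so that their covariances are preserved on average. This bounds the tensor that separates the e- and m-connections, and yields Fourier estimates accurate enough for exact conditioning.

Our constants are large and we do not optimize them. Dense networks and hard constraints between units are not treated, nor is the question of which local optimum an algorithm reaches.

Section 2 introduces networks and their susceptibility. Section 3 states the main theorems and proves necessity. Section 4 develops random clamping, and Section 5 proves sufficiency. Section 6 gives consequences for learning and shows where the result stops. The Appendix proves an estimate on the decay of correlations.

## 2 Networks and Their Susceptibility

### 2.1 Networks of interacting units

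Place $n$ units on the vertices of a graph whose degrees are at most $\Delta$, where $\Delta\ge2$. Unit $t$ has a state $z_t$ in a set of at least two and at most $m$ elements. Let $\mathcal A$ be a family of cliques containing all one-point sets. A *network* $N$ consists of these data and of weight functions $w_\alpha(z_\alpha)$, for $\alpha\in\mathcal A$ with $|\alpha|\ge2$, which satisfy $|w_\alpha|\le\beta$. Its distributions are

$$
P(z)\propto\exp\Big\{\sum_\alpha w_\alpha(z_\alpha)\Big\}\prod_t a_t(z_t). \tag{2.1}
$$

The *biases* $a_t$ are arbitrary probability vectors, possibly with zero entries.

Each unit lies in at most $2^\Delta$ cliques. Hence, with $B=\exp(2^{\Delta+1}\beta)$,

$$
a_t(x)/B\le P(z_t=x\mid\mathcal H)\le B\,a_t(x) \tag{2.2}
$$

for every event $\mathcal H$ of positive probability that concerns only the other units.

The expectation parameter of a distribution $P$ is the list $\eta(P)$ of all probabilities $P(z_\alpha=x)$, $\alpha\in\mathcal A$. By a *statistic* we mean a real sum

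$$
F=\sum_{\alpha\in\mathcal A}f_\alpha(z_\alpha),\qquad |F|=\max_{\alpha,x}|f_\alpha(x)|,
$$

given together with its terms. It is *additive* if only one-point sets occur. We have

$$
\|\eta(P)-\eta(P')\|_1=\max_{|F|\le1}|E_PF-E_{P'}F|. \tag{2.3}
$$

### 2.2 Susceptibility

A *restriction* of $P$ is obtained by conditioning each $z_t$ to lie in some subset of its states. A unit restricted to one state is *clamped*. Every restriction is again of the form (2.1). We define the *susceptibility* of $P$ by

$$
\kappa(P)=\max\big\|\eta\big(P'(\cdot\mid z_t=x)\big)-\eta\big(P'(\cdot\mid z_t=x')\big)\big\|_1. \tag{2.4}
$$

The maximum is over restrictions $P'$ of $P$, units $t$, and states $x,x'$ of positive $P'$-probability. Restricting $P$ cannot increase $\kappa(P)$. The susceptibility $\kappa(N)$ of the network is the supremum of $\kappa(P)$ over all biases.

For a unit with states $0,1$, the vector in (2.4) is the row of the Fisher information matrix belonging to $z_t$, divided by its diagonal entry. The susceptibility is then a normalized absolute row sum of the Fisher metric.

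For any function $G$ write

$$
G^t=E[G\mid z_t]-EG.
$$

If $\kappa(P)\le\kappa$, every statistic $F$ satisfies

$$
\max_x|F^t(x)|\le\kappa|F|,\qquad
\big|E[F\mid z_t\in Z]-EF\big|\le\kappa|F|\,P(z_t\notin Z) \tag{2.5}
$$

for every set $Z$ of states with positive probability.

### 2.3 Examples

In these examples $\mathcal A$ consists of the units and the edges.

**Example 1. Hidden Markov chain.** Let the graph be a path, and let $z_t$ be the pair formed by the hidden state and the output letter at time $t$. Suppose all transition probabilities are at least $e^{-\beta}$. The initial and emission probabilities enter only the biases, so they are arbitrary.

Given $z_t$, the two sides of the path are independent Markov chains. By (2.2), two copies started from different states can be coupled to merge with probability at least $1/B$ at each step. They then disagree at no more than $2B$ units on average. Each unit lies in at most three cliques, so $\kappa(N)\le12B$.

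**Example 2. Boltzmann machine.** Let $z_t=\pm1$ and

$$
P(z)\propto\exp\Big\{\sum_t h_tz_t+\sum_{\{s,t\}}w_{st}z_sz_t\Big\},\qquad |w_{st}|\le\beta .
$$

Put $\rho=\tanh\beta$, and suppose $(\Delta-1)\rho<1$. We bound $\kappa(N)$ using the recursion of Weitz (2006).

Let $\lambda_t$ be half the log-odds of $z_t$, and let $s_1,\dots,s_k$ be the neighbours of $t$. Changing the signs of the $k$ signals from $t$ one at a time gives

$$
\lambda_t=h_t+\sum_{i=1}^k\frac12\log\frac{\cosh(\lambda^{(i)}+w_{ts_i})}{\cosh(\lambda^{(i)}-w_{ts_i})}. \tag{2.6}
$$

Here $\lambda^{(i)}$ is half the log-odds of $z_{s_i}$ in the machine without $t$, with $h_{s_j}$ shifted by $w_{ts_j}$ for $j<i$ and by $-w_{ts_j}$ for $j>i$. The partial derivatives of the $i$th summand in $\lambda^{(i)}$ and $w_{ts_i}$ have moduli at most $\rho$ and $1$.

Vary the parameters with $|\dot w|\le1$ and $|\dot h_s|\le1+\Delta-\deg s$. The machines without $t$ inherit these conditions. With $A=(1+\Delta)/(1-(\Delta-1)\rho)$, we claim that

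$$
|\dot\lambda_t|\le1+\Delta+\rho A\deg t .
$$

Indeed, $s_i$ has degree at most $\Delta-1$ after $t$ is removed, so induction on $n$ gives $|\dot\lambda^{(i)}|\le A$. Then (2.6) gives the claim.

Now $2\dot\lambda_t=E[F\mid z_t=1]-E[F\mid z_t=-1]$ for $F=\sum\dot h_sz_s+\sum\dot w_{sr}z_sz_r$. Up to an additive constant, every statistic with $|F|\le1$ has this form with coefficients of modulus at most $\Delta+1$. Thus $\kappa(N)$ is bounded in terms of $\Delta$ and $\beta$. Biases with zero entries follow by continuity.

Suppose instead that $(\Delta-1)\rho\ge1$. Take a ball of radius $j$ in the $\Delta$-regular tree, with $w_{st}=\beta$ and $h=0$. The root has correlation $\rho^i$ with each unit at distance $i$. Hence $\kappa(N)\ge2\sum_{i\le j}((\Delta-1)\rho)^i$, which is unbounded in $j$.

**Example 3. Ferromagnetic random field.** In Example 2 let all $w_{st}\ge0$, with no condition on $\rho$. Put $\chi_0=\max_t\sum_sE_0[z_sz_t]$, where $E_0$ refers to $h=0$. Ding, Song and Sun (2023) proved that

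$$
\operatorname{Cov}_h(z_s,z_t)\le E_0[z_sz_t]\qquad\text{for every }h .
$$

The difference $P(z_s=1\mid z_t=1)-P(z_s=1\mid z_t=-1)$ does not depend on $h_t$. It equals $\operatorname{Cov}_h(z_s,z_t)$ when $h_t$ is chosen to make $Ez_t=0$. It is also the probability of disagreement at $s$ in the monotone coupling of the two conditional laws. Therefore

$$
2\chi_0\le\kappa(N)\le2(\Delta+1)\chi_0. \tag{2.7}
$$

Consider boxes of $\mathbb Z^k$, $k\ge2$, with a common nearest-neighbour weight $w$. Then $\chi_0$ is bounded over all boxes exactly when $w$ is smaller than the critical value $w_c$ (Simon, 1980; Aizenman, Barsky and Fernández, 1987). For planar images, $w_c=\frac12\log(1+\sqrt2)$.

## 3 Observed Counts and the Two Algorithms

### 3.1 The E-step and the e-step

We observe the value $b$ of

$$
S=\sum_t v_t(z_t),\qquad v_t(x)\in\{-R,\dots,R\}^d, \tag{3.1}
$$

and assume only that $P(S=b)>0$. The data manifold is $D=\{Q:E_QS=b\}$. The e-projection of $P$ is the $Q\in D$ that minimizes the Kullback–Leibler divergence $K(Q\,\|\,P)$. The E-step and the e-step produce, respectively,

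$$
\eta^E=\eta\big(P(\cdot\mid S=b)\big),\qquad \eta^e=\eta(Q).
$$

Both algorithms then apply the same maximization to their result. We study the *discrepancy*

$$
\delta=\|\eta^E-\eta^e\|_1 .
$$

It is a sum over the whole network, so its trivial bound is of order $n$.

A *tilt* of $P$ is a distribution proportional to $Pe^{\lambda\cdot S}$. The means of $S$ under the tilts fill the relative interior of the convex hull of its support. They form smooth coordinates for the family of tilts (Barndorff-Nielsen, 1978).

**Lemma 1.** The e-projection $Q$ is unique, is a limit of tilts of $P$, and is a distribution of the same network. Moreover, $Q(\cdot\mid S=b)=P(\cdot\mid S=b)$.

*Proof.* Let $\mathcal F$ be the smallest face of that convex hull containing $b$. For some $\lambda$, the distribution $Q\propto Pe^{\lambda\cdot S}1\{S\in\mathcal F\}$ lies in $D$. Any $Q'\in D$ with finite divergence from $P$ is carried by $\{S\in\mathcal F\}$. It therefore satisfies $K(Q'\|P)=K(Q'\|Q)+K(Q\|P)$, so $Q$ is the unique minimizer.

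Choose $\lambda'$ so that $\mathcal F$ is the face on which $\lambda'\cdot S$ is largest. Then $S\in\mathcal F$ means that each $\lambda'\cdot v_t(z_t)$ takes its largest possible value. Thus $Q$ has the form (2.1), and it is the limit of the tilts by $\lambda+j\lambda'$ as $j\to\infty$. Finally, $Q/P$ is a positive constant on $\{S=b\}$. ∎

### 3.2 The condition for equivalence

**Theorem 1.** There is a finite constant $C=C(\Delta,m,\beta,\kappa,d,R)$ such that $\delta\le C$ whenever the e-projection $Q$ satisfies $\kappa(Q)\le\kappa$. In particular, if $\kappa(N)\le\kappa$, the bound holds for all biases, all counts (3.1) and all possible values $b$.

Sections 4 and 5 contain the proof. The next theorem shows that the hypothesis cannot be weakened for a class of networks.

**Theorem 2.** For any class of networks with common bounds $\Delta,m,\beta$, the following are equivalent.

1) The susceptibility $\kappa(N)$ is bounded over the class.

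2) For each $d$ and $R$, the discrepancy is bounded over the class, all biases and all observations (3.1).

3) The discrepancy is so bounded for $d=1$ and $v_t(x)\in\{0,1\}$.

More precisely, for a network with $n\ge\Delta^2+2$, the observations in 3) give

$$
\sup\delta\ \ge\ \frac{2\,\kappa(N)}{15(2\Delta+3)}. \tag{3.2}
$$

*Proof.* Theorem 1 gives 1) ⇒ 2), and 2) ⇒ 3) is immediate. Networks with $n\le\Delta^2+1$ have bounded susceptibility, so it remains to prove (3.2).

Take a distribution $P$ of the network and a unit $t$ whose change of state moves $\eta$ by an amount $\kappa_0$. Since $n\ge\Delta^2+2$, there are two units with disjoint closed neighbourhoods. Let $I$ be the union of these neighbourhoods and $\{t\}$, so that $|I|\le2\Delta+3$.

Both vectors defining $\kappa_0$ are convex combinations of the vectors $\eta_\sigma=\eta(P(\cdot\mid z_I=\sigma))$. The support of $P$ is a product set. Hence there are $\sigma,\sigma'$, differing at a single unit $s$, with

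$$
\|\eta_\sigma-\eta_{\sigma'}\|_1\ge\kappa_0/|I|.
$$

One of the two neighbourhoods misses $s$. Call its centre $r$. Cliques containing $r$ contribute nothing to $\eta_\sigma-\eta_{\sigma'}$.

Keep the biases outside $I$, and clamp $I\setminus\{s,r\}$ to $\sigma$. Then $z_r$ is independent of all other units. Choose the bias of $s$ so that it takes $\sigma_s,\sigma'_s$ with probabilities $1/3,2/3$. Choose that of $r$ so that it takes two states $y,y'$ with probabilities $1/3,2/3$. Observe

$$
S=1\{z_s=\sigma_s\}+1\{z_r=y'\}=1 .
$$

Since $ES=1$, this distribution is its own e-projection. Conditioning changes the probability of $\sigma_s$ from $1/3$ to $1/5$. The cliques avoiding $r$ therefore give $\delta\ge\frac2{15}\|\eta_\sigma-\eta_{\sigma'}\|_1$. Let $\kappa_0$ approach $\kappa(N)$. ∎

Theorem 2 and Examples 1–3 prove the three assertions listed in the Introduction. When $\kappa(N)$ is of order $n$, as in a ferromagnet with long-range order, (3.2) shows that even the discrepancy per unit need not tend to zero.

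## 4 Random Clamping and the Third-Order Tensor

In this section $P$ has the form (2.1) and $\kappa(P)\le\kappa$. States of zero bias are discarded. The letters $C,c$ denote positive constants that depend only on $\Delta,m,\beta,\kappa$ and may change from line to line. Each lemma applies equally to every restriction of $P$.

### 4.1 Variances and correlations

For an additive statistic $G=\sum g_t(z_t)$, put

$$
\|g_t\|^2=\operatorname{Var}_{a_t}(g_t),\qquad \|G\|^2=\sum_t\|g_t\|^2 .
$$

A variance is a minimum of mean squares. By (2.2), the variance of $g_t$ given any event about the other units is therefore within a factor $B$ of $\|g_t\|^2$.

**Lemma 2.** Every real function $G$ satisfies

$$
\sum_tE(G^t)^2\le\kappa\operatorname{Var}G. \tag{4.1}
$$

Every additive $G$ satisfies

$$
c\|G\|^2\le\operatorname{Var}G\le\kappa\sum_t\operatorname{Var}g_t\le C\|G\|^2. \tag{4.2}
$$

*Proof.* Consider the map $(g_t)\mapsto\sum g_t$ from the orthogonal sum of the spaces of centred one-unit functions into $L^2(P)$. Its adjoint is $G\mapsto(G^t)$. By (2.5), the composition of the two has norm at most $\kappa$ for the maximum norm, so its eigenvalues are at most $\kappa$. Both maps thus have squared Hilbert norm at most $\kappa$. This proves the upper bounds.

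Colour the graph properly with $\Delta+1$ colours. Some colour class carries at least a fraction $1/(\Delta+1)$ of $\|G\|^2$. Its units are independent given all the others, and the expected conditional variance gives the lower bound. ∎

**Lemma 3.** If real functions $G$ and $H$ depend only on sets of units $I$ and $I'$, then

$$
|\operatorname{Cov}(G,H)|\le Ce^{-c\,\mathrm{dist}(I,I')}\sqrt{\operatorname{Var}G\,\operatorname{Var}H}.
$$

The constants do not depend on the sizes of $I$ and $I'$. The proof combines known arguments and is given in the Appendix.

### 4.2 Transport of statistics

We use the random clamping process of Chen, Liu and Vigoda (2021) and Chen and Eldan (2022). Draw $z$ from $P$. Independently, give each unit an exponential clock of rate one, and reveal $z_t$ when its clock rings. Let $P_\tau$ be the conditional law of $z$ at time $\tau$. Given the past, each free unit is clamped at rate one, to a state drawn from $P_\tau$. We write $E_\tau$ and $\operatorname{Cov}_\tau$ for moments under $P_\tau$, and $\mathbb E$ for the average over the process.

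We stop at $\tau_0=\log(2\Delta^3B^2)$. The connected components of the units still free at that time are called *clusters*. They are independent under $P_{\tau_0}$.

Let $\nu_t$ be the size of the cluster of $t$, with $\nu_t=0$ if $t$ is clamped. At most $\Delta^{2j}$ connected sets of size $j$ contain $t$, as one sees by walking around a spanning tree. Hence

$$
\operatorname{Prob}\{\nu_t\ge j\}\le(2\Delta B^2)^{-j}. \tag{4.3}
$$

Under $P_{\tau_0}$, a statistic $F$ is a constant plus a sum of centred parts $F_\Gamma$, one for each cluster $\Gamma$. Each part is bounded in modulus by $C|\Gamma||F|$.

Define $\Psi_\tau F=\sum_tF^t$, where $F^t$ is computed under $P_\tau$ and is zero for clamped $t$. The *transport* of a statistic $F$ is the solution of

$$
\frac{d}{d\tau}F_\tau=\Psi_\tau F_\tau,\qquad F_0=F. \tag{4.4}
$$

This is a linear equation with piecewise constant coefficients. Only the one-unit terms change, so an additive statistic stays additive. The construction is similar in spirit to transport along the heat flow (Kim and Milman, 2012).

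**Lemma 4.** The following hold for $\tau\le\tau_0$.

1) $|F_\tau|\le C|F|$.

2) For any fixed real or complex function $G$, the process $\operatorname{Cov}_\tau(F_\tau,G)$ is a martingale.

3) There is a constant $\varepsilon\in(0,1/4]$ with the following property. For every realization of the process, every additive $G$, and every integer-valued $\varphi$ that changes by at most one along each edge,

$$
\sum_te^{2\varepsilon\varphi(t)}\|g_{\tau,t}\|^2\le C\sum_te^{2\varepsilon\varphi(t)}\|g_t\|^2, \tag{4.5}
$$

where the $g_{\tau,t}$ are the terms of $G_\tau$. In particular, $\|G_\tau\|\le C\|G\|$.

*Proof.* Part 1) follows from (2.5) and Gronwall's inequality.

Clamping $t$ changes $\operatorname{Cov}_\tau(F_\tau,G)$ on average by $-\operatorname{Cov}_\tau(F_\tau^t,G)$. The sum over $t$ cancels the drift produced by (4.4). This proves 2).

For 3), let $G$ be additive and supported on $I$. Under $P_\tau$, put $H=\sum_{t\in I'}G^t$ and $X=\sum_{t\in I'}E_\tau(G^t)^2$. Lemmas 2 and 3 give

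$$
X=\operatorname{Cov}_\tau(G,H)\le Ce^{-c\,\mathrm{dist}(I,I')}\|G\|\sqrt X .
$$

Also $\|H\|^2\le BX$. The block of $\Psi_\tau$ from $I$ to $I'$ thus has norm at most $Ce^{-c\,\mathrm{dist}(I,I')}$.

The level sets $\{\varphi=i\}$ and $\{\varphi=j\}$ are at distance at least $|i-j|$. In the weighted norm of (4.5), the corresponding block has norm at most $Ce^{-(c-\varepsilon)|i-j|}$. For $\varepsilon=\min(c/2,1/4)$, Young's convolution inequality bounds $\Psi_\tau$ by a constant in this norm. Gronwall's inequality gives (4.5). ∎

### 4.3 The third-order tensor

Let $T(F,G,H)=E[\bar F\bar G\bar H]$, where a bar denotes subtraction of the mean. This is the tensor by which the e- and m-connections differ.

**Lemma 5.** For any statistic $F$ and additive $G,H$,

$$
|T(F,G,H)|\le C\,|F|\,\|G\|\,\|H\|. \tag{4.6}
$$

*Proof.* Expand $E[(\bar F-F^t)(\bar G-G^t)(\bar H-H^t)]$. This shows that clamping $t$ changes $T$ on average by

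$$
-T(F^t,G,H)-T(F,G^t,H)-T(F,G,H^t)+2E[F^tG^tH^t].
$$

When all three statistics are transported, (4.4) cancels the first three terms after summation over $t$. Hence

$$
\frac d{d\tau}\mathbb E\,T_\tau(F_\tau,G_\tau,H_\tau)=2\,\mathbb E\sum_tE_\tau[F_\tau^tG_\tau^tH_\tau^t].
$$

By (2.5), the Cauchy–Schwarz inequality and Lemmas 2 and 4, the right side has modulus at most $C|F|\|G\|\|H\|$.

At time $\tau_0$ the tensor is a sum over independent clusters. On each cluster $\Gamma$, bound the first factor by $C|\Gamma||F|$ and apply (4.2) to the other two. The Cauchy–Schwarz inequality over clusters gives

$$
|T_{\tau_0}(F_{\tau_0},G_{\tau_0},H_{\tau_0})|\le C|F|\,\|H\|\Big(\sum_t\nu_t^2\|g_{\tau_0,t}\|^2\Big)^{1/2}. \tag{4.7}
$$

The transported statistic depends on the clocks, so it might concentrate on unusually large clusters. To control this, take

$$
\varphi(t)=\max_s\{\nu_s-\mathrm{dist}(s,t)\}.
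$$

This random choice is allowed, because (4.5) holds for every realization and every $\varphi$. Since $\varphi(t)\ge\nu_t$, the sum in (4.7) is at most $C\sum_te^{2\varepsilon\varphi(t)}\|g_t\|^2$, in which the $g_t$ are not random. By (4.3),

$$
\operatorname{Prob}\{\varphi(t)\ge j\}\le\sum_{i\ge0}\Delta^i(2\Delta)^{-(i+j)}\le2^{1-j}.
$$

Thus $\mathbb Ee^{2\varepsilon\varphi(t)}\le C$, and (4.7) has mean at most $C|F|\|G\|\|H\|$. ∎

### 4.4 Characteristic functions

Let $o_t$ be a state of largest bias, so that $a_t(o_t)\ge1/m$. If $y_t(o_t)=0$, writing the variance as a sum over pairs of states gives

$$
\frac1m\sum_xa_t(x)y_t(x)^2\le\|y_t\|^2\le\sum_xa_t(x)y_t(x)^2. \tag{4.8}
$$

The next lemma is an approximate Gaussian integration by parts. Its error does not grow with the number of terms in $F$.

**Lemma 6.** Let $Y=\sum y_t$ be additive, with $y_t(o_t)=0$ and $|Y|\le\pi$. For every statistic $F$,

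$$
|Ee^{iY}|\le e^{-c\|Y\|^2}, \tag{4.9}
$$

$$
\big|\operatorname{Cov}(F,e^{iY})-i\operatorname{Cov}(F,Y)\,Ee^{iY}\big|\le C|F|\,e^{-c\|Y\|^2}, \tag{4.10}
$$

$$
\big|Ee^{i(Y-EY)}-e^{-\operatorname{Var}Y/2}\big|\le C|Y|. \tag{4.11}
$$

*Proof.* We may take $|F|\le1$. We first show that the martingale $V_\tau=\operatorname{Cov}_\tau(F_\tau,Y)$ satisfies

$$
\mathbb E(V_{\tau_0}-V_0)^2\le C\|Y\|^2. \tag{4.12}
$$

When $t$ is clamped, $V_\tau$ jumps by $k_t-F_\tau^tY^t$, where $k_t=(\bar F_\tau\bar Y)^t$ and all quantities refer to $P_\tau$. Put $X=\sum_tE_\tau k_t^2$. Lemma 5, applied to $P_\tau$, gives

$$
X=T_\tau\Big(F_\tau,Y,\sum_tk_t\Big)\le C\|Y\|\sqrt X .
$$

Also $\sum_tE_\tau(F_\tau^tY^t)^2\le C\|Y\|^2$, by (2.5) and Lemma 2. The expected quadratic variation therefore grows at rate at most $C\|Y\|^2$. This proves (4.12).

Now work under $P_{\tau_0}$. Let $F_\Gamma$ and $Y_\Gamma$ be the centred cluster parts of $F_{\tau_0}$ and $Y$. Put $\phi_\Gamma=E_{\tau_0}e^{iY_\Gamma}$ and $\Phi=E_{\tau_0}e^{iY}$. For a cluster $\{t\}$ with law $p$, (2.2) gives

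$$
1-|\phi_{\{t\}}|^2\ge p(o_t)\sum_xp(x)\{1-\cos y_t(x)\}\ge c\|y_t\|^2 .
$$

Hence $|\Phi|\le\mathcal E$, where

$$
\mathcal E=\exp\Big\{-c\sum_{t:\,\nu_t=1}\|y_t\|^2\Big\}.
$$

Since $\|y_t\|\le\pi$, the product of the $|\phi_\Gamma|$ with any one factor omitted is at most $C\mathcal E$.

Some set of units with mutual distances at least three carries a fraction $1/(\Delta^2+1)$ or more of $\|Y\|^2$. On that set the events $\{\nu_t=1\}$ are independent, with probabilities bounded below. It follows that

$$
\mathbb E\,\mathcal E^2\le e^{-c\|Y\|^2}. \tag{4.13}
$$

This proves (4.9), since $Ee^{iY}=\mathbb E\Phi$.

For each cluster we have

$$
E_{\tau_0}[F_\Gamma e^{iY_\Gamma}]-iE_{\tau_0}[F_\Gamma Y_\Gamma]\phi_\Gamma
=E_{\tau_0}[F_\Gamma(e^{iY_\Gamma}-1-iY_\Gamma)]+iE_{\tau_0}[F_\Gamma Y_\Gamma](1-\phi_\Gamma).
$$

Using $|1-\phi_\Gamma|\le E_{\tau_0}|Y_\Gamma|$, we bound the modulus of this by $C|\Gamma|E_{\tau_0}Y_\Gamma^2$. Multiply by the characteristic functions of the other clusters, sum over $\Gamma$, and use (4.2). The result is

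$$
\big|\operatorname{Cov}_{\tau_0}(F_{\tau_0},e^{iY})-iV_{\tau_0}\Phi\big|\le C\mathcal E\sum_t\nu_t\|y_t\|^2 .
$$

By (4.3) and Minkowski's inequality, the last sum has root mean square at most $C\|Y\|^2$.

By Lemma 4, the covariance on the left has mean $\operatorname{Cov}(F,e^{iY})$. Replacing $V_{\tau_0}$ by $V_0=\operatorname{Cov}(F,Y)$ costs at most $\mathbb E[|V_{\tau_0}-V_0|\mathcal E]$. The Cauchy–Schwarz inequality, (4.12) and (4.13) now bound the left side of (4.10) by $C(\|Y\|+\|Y\|^2)e^{-c\|Y\|^2}$. Decreasing $c$ gives (4.10).

For (4.11) we use the differential equation method of Tikhomirov (1980). Put $g(s)=Ee^{is(Y-EY)}$. Applying (4.10) to $F=Y$ and to $sY$ gives

$$
|g'(s)+s\operatorname{Var}(Y)g(s)|\le C|Y|,\qquad 0\le s\le1 .
$$

Integration from $g(0)=1$ proves (4.11). ∎

## 5 Proof of the Equivalence

Constants may now depend also on $d$ and $R$. Since the biases are arbitrary, the variance of $S$ can have different orders of magnitude in different directions. The value $b$ may also force the occurrence of very rare states. We treat these two difficulties in turn.

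### 5.1 Regression on the observed counts

Subtract $v_t(o_t)$ from $v_t$, and change $b$ accordingly. Then $v_t(o_t)=0$, and the nonzero values of $v_t$ lie in the fixed finite set $U=\{-2R,\dots,2R\}^d\setminus\{0\}$. For $u\in U$ define the count and the *mass*

$$
N_u=\#\{t:v_t(z_t)=u\},\qquad \mu(u)=\sum_ta_t\{x:v_t(x)=u\}.
$$

Thus $S=\sum_uN_uu$. By (2.2) and (2.5),

$$
|\operatorname{Cov}(F,N_u)|=\Big|\sum_tE[F^t\,1\{v_t=u\}]\Big|\le C|F|\,\mu(u). \tag{5.1}
$$

Given a set of vectors of positive mass, list them in order of decreasing mass, and keep each one that is not in the span of its predecessors. We call the result $u_1,\dots,u_k$ the *leading basis*, and put $\mu_i=\mu(u_i)$. Every vector of the set can be written as

$$
u=\sum_iq_i(u)u_i,\qquad q_i(u)=0\ \text{ unless }\ \mu_i\ge\mu(u). \tag{5.2}
$$

The coefficients belong to a finite set of rationals determined by $U$.

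**Lemma 7.** Suppose $\kappa(P)\le\kappa$. For every statistic $F$ there is $\gamma\in\mathbb R^d$ with $|\gamma|\le C|F|$ and $\operatorname{Cov}(F-\gamma\cdot S,S)=0$.

*Proof.* Take the leading basis of all vectors of positive mass. If it is empty, take $\gamma=0$. Otherwise the coordinates of $S$ in this basis are $S_i=\sum_uq_i(u)N_u$. Let $\Sigma$ be their covariance matrix. By (5.1) and (5.2),

$$
|\operatorname{Cov}(F,S_i)|\le C|F|\mu_i,\qquad |\Sigma_{ij}|\le C\mu_i .
$$

By (4.2) and (4.8), $\operatorname{Var}(\sum\xi_iS_i)\ge c\sum\mu_i\xi_i^2$. Hence $\det\Sigma\ge c\prod\mu_i$. The normal equations

$$
\sum_j(\Sigma_{ij}/\mu_i)\gamma_j=\operatorname{Cov}(F,S_i)/\mu_i
$$

therefore have bounded coefficients and a determinant bounded below. Cramer's rule gives $|\gamma_j|\le C|F|$. Only finitely many bases can occur, so the bound persists in the original coordinates. ∎

### 5.2 Frequent and rare states

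By Lemma 1, we may replace $P$ by its e-projection $Q$. Thus $E_QS=b$, and $a_t,o_t,\mu$ now refer to $Q$.

Suppose that $1\le\Lambda<\Lambda'$ and that no mass lies in $[\Lambda,\Lambda')$. We choose these numbers in Section 5.4. Until then, $C$ and $c$ do not depend on them.

Call $u$ *frequent* if $\mu(u)\ge\Lambda'$, and *rare* otherwise. A state $x$ of unit $t$ is rare if $v_t(x)$ is a rare vector of $U$. The state $o_t$ is never rare. The biases of all rare states add up to at most $|U|\Lambda$.

The *pattern* $\omega$ of a configuration is the set of pairs $(t,z_t)$ for which $z_t$ is rare. Write $Q(\omega)$ for its probability, and $Q_\omega,E_\omega$ for the conditional law and expectation. Each $Q_\omega$ is a restriction of $Q$. Impose this restriction one unit at a time, using (2.2) and (2.5). We obtain

$$
|E_\omega F-E_QF|\le C|F|(|\omega|+\Lambda),\qquad |E_\omega S-b|\le C(|\omega|+\Lambda). \tag{5.3}
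$$

Let $L$ be the lattice generated by the frequent vectors, and put $s(\omega)=\sum_{(t,x)\in\omega}v_t(x)$. Call $\omega$ *admissible* if $b-s(\omega)\in L$. Only admissible patterns occur on $\{S=b\}$.

**Lemma 8.** There is a number $J$, depending only on $\Lambda$ and the fixed parameters, such that for every fixed constant $C_1\ge0$,

$$
\sum_{\omega\ \mathrm{admissible}}Q(\omega)e^{C_1|\omega|}
\le e^{C(J+\Lambda)}\sum_{\substack{\omega\ \mathrm{admissible}\\|\omega|\le J}}Q(\omega). \tag{5.4}
$$

Here $C$ may depend on $C_1$.

*Proof.* We have $b=\sum_u(E_QN_u)u$, and $E_QN_u\le B\Lambda$ for rare $u$. Rounding the coefficients of the frequent vectors shows that $b+L=b'+L$ for an integer vector with $|b'|\le C\Lambda$. There are only finitely many choices of $b'$ and of the set of frequent vectors.

For each choice, consider the nonnegative integer vectors $(j_u)_{u\ \mathrm{rare}}$ with $\sum j_uu\in b'+L$. By Dickson's lemma, this set has finitely many minimal elements in the coordinatewise order. Let $J$ bound their coordinate sums over all the choices. Every admissible $\omega$ then contains an admissible $\omega_0$ with $|\omega_0|\le J$.

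Replacing $x$ by $o_t$ for each $(t,x)\in\omega\setminus\omega_0$ maps configurations of pattern $\omega$ injectively to configurations of pattern $\omega_0$. By (2.2),

$$
Q(\omega)\le Q(\omega_0)\prod_{(t,x)\in\omega\setminus\omega_0}mB^2a_t(x).
$$

The sum of $Q(\omega)e^{C_1|\omega|}$ over $\omega\supset\omega_0$ is therefore at most

$$
Q(\omega_0)e^{C_1J}\prod_{(t,x)\ \mathrm{rare}}\{1+Ca_t(x)\}\le Q(\omega_0)e^{C(J+\Lambda)}.
$$

Summing over $\omega_0$ proves (5.4). ∎

### 5.3 Conditioning within a pattern

Let $u_1,\dots,u_k$ be the leading basis of the frequent vectors, and put $p_0=\prod_i\mu_i^{-1/2}$.

**Lemma 9.** Let $\omega$ be admissible.

1) For $|F|\le1$,

$$
\big|E_\omega[(F-E_QF)1\{S=b\}]\big|\le C\Lambda e^{C|\omega|}p_0 .
$$

2) If $|\omega|\le J$, and $\Lambda'$ is large enough in terms of $\Lambda$, $J$ and the fixed parameters, then $Q_\omega(S=b)\ge c\,p_0$.

*Proof.* If $k=0$, then $p_0=1$ and $S=b$ under $Q_\omega$, so (5.3) suffices. Suppose $k\ge1$.

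For a character $\chi$ of $L$ and a frequent $u$, write $\chi(u)=e^{i\vartheta_u}$ with $\vartheta_u\in(-\pi,\pi]$. All sums over $u$ in this proof run over the frequent vectors. Put

$$
Y=\sum_u\vartheta_uN_u,\qquad h(\chi)=\sum_u\mu(u)\vartheta_u^2 .
$$

With $d\chi$ the Haar probability measure, we have under $Q_\omega$

$$
1\{S=b\}=\int\chi(S-b)\,d\chi,\qquad \chi(S-b)=\chi(s(\omega)-b)\,e^{iY}. \tag{5.5}
$$

The map $\chi\mapsto(\chi(u_i))_i$ is a surjective homomorphism onto the $k$-torus. The angles $\vartheta_{u_i}$ are thus independent and uniform, and for each fixed $c>0$,

$$
\int e^{-ch}\,d\chi\le Cp_0. \tag{5.6}
$$

Under $Q_\omega$, the mass of a frequent $u$ lies between $\mu(u)-|\omega|$ and $m\mu(u)$. Outside $\omega$ the state $o_t$ still has the largest bias, and the units of $\omega$ contribute nothing to $Y$. Lemma 6 therefore applies to $Y$ under $Q_\omega$. By (4.8), the norm of $Y$ for $Q_\omega$ satisfies

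$$
\frac1m\sum_u(\mu(u)-|\omega|)\vartheta_u^2\le\|Y\|^2\le mh. \tag{5.7}
$$

In particular $\|Y\|^2\ge h/m-C|\omega|$. Then (4.9), (5.5) and (5.6) give

$$
Q_\omega(S=b)\le Ce^{C|\omega|}p_0. \tag{5.8}
$$

We also need to measure how far $u\mapsto\vartheta_u$ is from being linear. Put

$$
e_u=\vartheta_u-\sum_iq_i(u)\vartheta_{u_i}.
$$

If $q_0$ is a common denominator of the possible coefficients $q_i(u)$, then $q_0e_u\in2\pi\mathbb Z$. So either $e_u=0$ or $|e_u|\ge2\pi/q_0$, and in both cases $|e_u|\le Ce_u^2$. By (5.2),

$$
\mu(u)|e_u|\le C\mu(u)\Big(\vartheta_u^2+\sum_{i:\,\mu_i\ge\mu(u)}\vartheta_{u_i}^2\Big)\le Ch. \tag{5.9}
$$

To prove 1), take $\gamma$ from Lemma 7 applied to $Q_\omega$, and put $\tilde F=F-\gamma\cdot S$. Then $|\tilde F|\le C$. The numbers $c_u=\operatorname{Cov}_\omega(\tilde F,N_u)$ satisfy $\sum c_uu=0$, and $|c_u|\le C\mu(u)$ by (5.1). Consequently

$$
|\operatorname{Cov}_\omega(\tilde F,Y)|=\Big|\sum_uc_u\vartheta_u\Big|=\Big|\sum_uc_ue_u\Big|\le Ch .
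$$

By (4.9) and (4.10),

$$
|\operatorname{Cov}_\omega(\tilde F,e^{iY})|\le C(1+h)e^{C|\omega|-ch}.
$$

Integrating with (5.5) and (5.6), we get

$$
\big|E_\omega[(\tilde F-E_\omega\tilde F)1\{S=b\}]\big|\le Ce^{C|\omega|}p_0. \tag{5.10}
$$

On $\{S=b\}$ we have

$$
F-E_QF=(\tilde F-E_\omega\tilde F)+(E_\omega F-E_QF)+\gamma\cdot(b-E_\omega S).
$$

Part 1) follows from (5.3), (5.8) and (5.10).

To prove 2), we first show that $\{h\le1\}$ has measure at least $cp_0$. Consider the characters $e^{i\xi\cdot u}$, where $\xi$ lies in the span of $L$ and $|\xi\cdot u_i|\le c_0\mu_i^{-1/2}$ for all $i$. For a small constant $c_0$, these characters are distinct, and by (5.2) they satisfy $h\le1$. Their measure is $(c_0/\pi)^kp_0$ divided by the index in $L$ of the lattice generated by the $u_i$. That index is bounded in terms of $U$.

Take $\Lambda'\ge2J$. Then (5.7) gives $\|Y\|^2\ge h/(2m)$. For any $h_0\ge1$, (4.9) and (5.6) yield

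$$
\int_{h>h_0}|E_\omega\chi(S-b)|\,d\chi\le Ce^{-ch_0}p_0. \tag{5.11}
$$

On $\{h\le h_0\}$, all the angles are at most $\sqrt{h_0/\Lambda'}$ in modulus. For large $\Lambda'$ this forces every $e_u$ to vanish. Hence $\vartheta_u=\xi\cdot u$ for some $\xi$ with $|\xi|\le C\sqrt{h_0/\Lambda'}$, and

$$
\chi(S-b)=e^{i(Y-E_\omega Y)}\,e^{i\xi\cdot(E_\omega S-b)}.
$$

Since $\operatorname{Var}_\omega Y\le Ch$, (4.11) and (5.3) give

$$
\operatorname{Re}E_\omega\chi(S-b)\ge e^{-Ch}-C(J+\Lambda)\sqrt{h_0/\Lambda'}\ge\tfrac12e^{-Ch}
$$

once $\Lambda'$ is large in terms of $h_0,J,\Lambda$.

The region $\{h\le h_0\}$ thus contributes at least $c_1p_0$ to $Q_\omega(S=b)$, where $c_1>0$ does not depend on $h_0$. Choose $h_0$ so that (5.11) is at most $c_1p_0/2$, and then choose $\Lambda'$. This proves 2). ∎

### 5.4 Completion of the proof of Theorem 1

Put $\Lambda_0=1$. Given $\Lambda_j$, take $J_j$ from Lemma 8. Then take $\Lambda_{j+1}>\Lambda_j$ large enough to serve as $\Lambda'$ in Lemma 9. These numbers depend only on $j$ and on $\Delta,m,\beta,\kappa,d,R$.

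There are $|U|$ masses, so one of the intervals $[\Lambda_j,\Lambda_{j+1})$, $0\le j\le|U|$, contains none of them. Use this interval in Section 5.2. For $|F|\le1$, Lemmas 9 and 8 give

$$
\big|E_Q[F\mid S=b]-E_QF\big|
\le\frac{C\Lambda_j\,p_0\sum_{\omega\ \mathrm{admissible}}Q(\omega)e^{C|\omega|}}
{c\,p_0\sum_{\omega\ \mathrm{admissible},\,|\omega|\le J_j}Q(\omega)}
\le C\Lambda_je^{C(J_j+\Lambda_j)} .
$$

The denominator is positive by (5.4), because $Q(S=b)>0$. Take the maximum of the last bound over $j\le|U|$. Lemma 1 and (2.3) now give Theorem 1. ∎

## 6 Consequences for Learning

### 6.1 The two estimators

Write $P_\theta(z)=\exp\{\sum_{\alpha\in\mathcal A}\theta_\alpha(z_\alpha)-\psi(\theta)\}$, so that $\theta$ contains both the biases and the weights. The EM algorithm seeks to maximize $\ell(\theta)=\log P_\theta(S=b)$. The em algorithm seeks to minimize $K(\theta)=\min_{Q\in D}K(Q\|P_\theta)$.

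Let $\Theta$ be a convex set of parameters whose networks have weights bounded by $\beta$ and susceptibility at most $\kappa$. Let the model $M$ be any subset of $\Theta$.

**Theorem 3.** With the constant $C$ of Theorem 1,

$$
|(\ell+K)(\theta)-(\ell+K)(\theta')|\le C\|\theta-\theta'\|_\infty\qquad(\theta,\theta'\in\Theta). \tag{6.1}
$$

Suppose further that $\hat\theta\in M$ and $\varrho>0$ satisfy $\ell(\hat\theta)-\ell(\theta)\ge\varrho n\|\theta-\hat\theta\|_\infty^2$ for all $\theta\in M$. Then every minimizer $\theta^*$ of $K$ on $M$ satisfies

$$
\|\theta^*-\hat\theta\|_\infty\le\frac{C}{\varrho n}. \tag{6.2}
$$

*Proof.* Differentiation gives $\nabla\ell=\eta^E-\nabla\psi$. The minimizer defining $K$ is unique, so the envelope theorem gives $\nabla K=\nabla\psi-\eta^e$. Hence $\nabla(\ell+K)=\eta^E-\eta^e$, and Theorem 1 gives (6.1).

Since $K(\hat\theta)\ge K(\theta^*)$, it follows that $\ell(\hat\theta)-\ell(\theta^*)\le C\|\hat\theta-\theta^*\|_\infty$. This gives (6.2). ∎

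The same argument applies to a single iteration from a common point. The M-step maximizes $\theta\cdot\eta^E-\psi(\theta)$ and the m-step maximizes $\theta\cdot\eta^e-\psi(\theta)$. These functions differ by a $C$-Lipschitz function, so under the same growth condition their maximizers satisfy (6.2).

### 6.2 The network after observation

Exact observation of counts couples all the units. It nevertheless preserves bounded susceptibility.

**Theorem 4.** If $\kappa(N)\le\kappa$, then for every distribution $P$ of the network,

$$
\big\|\eta\big(P(\cdot\mid S=b,\,z_t=x)\big)-\eta\big(P(\cdot\mid S=b,\,z_t=x')\big)\big\|_1\le C(\Delta,m,\beta,\kappa,d,R)
$$

whenever both conditioning events have positive probability.

*Proof.* Along a path of tilts of any distribution of the network, Lemma 7 gives

$$
dEF=\operatorname{Cov}(F,\,d\lambda\cdot S)=\gamma\cdot dES,\qquad|\gamma|\le C|F|.
$$

Let $ES$ move along a segment, and pass to the limit using Lemma 1. We find that e-projection moves $\eta$ by at most $C|b-ES|$.

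Now replace $P$ by its e-projection $Q$, and put $Q_x=Q(\cdot\mid z_t=x)$. By (2.5), $\eta(Q_x)$ is within $\kappa$ of $\eta(Q)$, and $|E_{Q_x}S-b|\le C$. The e-projection of $Q_x$ therefore has expectation parameter within $C$ of $\eta(Q)$. By Theorem 1, so does $Q_x(\cdot\mid S=b)$. The same holds for $x'$. ∎

Restrictions of $P$ belong to the same network, so the bound survives any further clamping. Jain et al. (2023) and Kuchukova et al. (2024) obtained estimates of this type from zero-freeness, for particular models with one count. Theorem 4 allows arbitrary biases and any fixed number of counts.

### 6.3 Examples where the algorithms differ

The following examples have independent binary units with states $0,1$. They show that the form (3.1) of the observation matters.

**Example 4. Exact counts of pairs.** Arrange the units in a cycle, and put

$$
S=z_1+2\sum_tz_t(1-z_{t+1}).
$$

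Let each unit be on with the probability $p<1/2$ that makes $ES=1$, and observe $S=1$. The e-step leaves the distribution unchanged. The observation forces every unit to be on, so $\delta\ge n$. Theorem 1 therefore does not extend to exact observation of pair statistics.

**Example 5. Incommensurable values.** For even $n$, put

$$
S=\sum_{t\le n/2}z_t-\sqrt2\sum_{t>n/2}z_t .
$$

Let the units of the two halves be on with probabilities $\sqrt2/3$ and $1/3$. Then $ES=0$, whereas observing $S=0$ forces every unit to be off. Hence $\delta\ge2n/3$, and integrality cannot be dropped.

**Example 6. Many small records.** Each record has two units, each on with probability $p\in(0,1/2]$. We observe $z_1-z_2$ separately for every record. The value $0$ contributes nothing to the divergence, and a value $\pm1$ contributes $-\log\{p(1-p)\}$. Once a nonzero value has occurred, the em estimate is $1/2$, whatever the true $p$. The maximum likelihood estimate is consistent. Thus a large number of separately observed records does not by itself make the algorithms equivalent.

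## Conclusions

For networks of bounded degree and bounded weights, one quantity decides whether e-projection can replace conditioning on counts. If the susceptibility is bounded, the two steps differ by a bounded total amount, and well-determined estimates differ by $O(1/n)$. If it is unbounded, a single count already produces an unbounded discrepancy. For Boltzmann machines and ferromagnetic lattices, the boundary between these cases is a phase transition. The best dependence of the constant on the susceptibility and on the number of counts remains open, as does the corresponding criterion for dense networks.

## Appendix: Decay of Correlations

We prove Lemma 3. From Section 4 we use only Lemma 2, the clamping process and (4.3).

### A.1 A variance inequality

This step follows Chen, Liu and Vigoda (2021). Let $\Pi_t$ be conditional expectation given all units except $t$. It is an orthogonal projection in $L^2(P)$, whose norm we write $\|\cdot\|_2$. We claim that

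$$
\operatorname{Var}G\le C\sum_t\|G-\Pi_tG\|_2^2. \tag{A.1}
$$

Clamping $t$ lowers the variance of $G$ on average by $E(G^t)^2$. By (4.1),

$$
\frac d{d\tau}\mathbb E\operatorname{Var}_\tau G\ge-\kappa\,\mathbb E\operatorname{Var}_\tau G .
$$

Hence $\operatorname{Var}G\le e^{\kappa\tau_0}\mathbb E\operatorname{Var}_{\tau_0}G$.

The Efron–Stein inequality bounds $\operatorname{Var}_{\tau_0}G$ by the sum, over clusters $\Gamma$, of the expected variances of $G$ given the units outside $\Gamma$. By (2.2) and the chain rule, the conditional law on $\Gamma$ is within a factor $B^{|\Gamma|}$ of the product of its biases. Apply the Efron–Stein inequality to that product and compare back. This gives

$$
\operatorname{Var}(G\mid z_{\Gamma^c})\le B^{2|\Gamma|}\sum_{t\in\Gamma}E[(G-\Pi_tG)^2\mid z_{\Gamma^c}].
$$

The clocks are independent of $z$, and $\mathbb EB^{2\nu_t}\le2$ by (4.3). Averaging proves (A.1).

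### A.2 Products of projections

This step is the detectability argument of Aharonov et al. (2011), in the short form of Anshu, Arad and Vidick (2016). Colour the graph properly with $\Delta+1$ colours, number the units colour by colour, and put $\Pi=\Pi_n\cdots\Pi_1$. Projections at nonadjacent units commute.

Let $G$ be centred, and put $G_j=\Pi_j\cdots\Pi_1G$. The quantity $\|(1-\Pi_t)G_j\|_2$ vanishes at $j=t$. At a later step $j$ it does not increase unless $j$ is adjacent to $t$, and then it increases by at most $\|G_j-G_{j-1}\|_2$. Therefore

$$
\sum_t\|(1-\Pi_t)\Pi G\|_2^2\le\Delta^2\sum_j\|G_j-G_{j-1}\|_2^2=\Delta^2\big(\|G\|_2^2-\|\Pi G\|_2^2\big).
$$

Together with (A.1) for $\Pi G$, this gives $\|\Pi G\|_2\le e^{-c}\|G\|_2$.

Now let $G$ depend only on $I$. A projection at a unit on which the current function does not depend leaves that function unchanged. Passing through one colour class enlarges the set of dependence by at most its neighbours. Thus $\Pi^jG$ is obtained from $G$ using only projections within distance $j(\Delta+1)$ of $I$.

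If $j(\Delta+1)<\mathrm{dist}(I,I')$, these projections all fix any function $H$ of the units in $I'$. They are self-adjoint, so

$$
|\operatorname{Cov}(G,H)|=|\operatorname{Cov}(\Pi^jG,H)|\le e^{-cj}\sqrt{\operatorname{Var}G\,\operatorname{Var}H}.
$$

Take $j$ as large as this condition allows. When $\mathrm{dist}(I,I')=0$, use the Cauchy–Schwarz inequality. This proves Lemma 3. ∎
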